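# Switching Off an Anharmonic Potential: Loss of Probability and a Sharp Bound on the Variation of the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger equation on the line with Hamiltonian $(-\Delta+x^2)^\alpha+u(t)x^\beta$ is known to be well posed for small controls of bounded variation when $\beta\le 2\alpha$. This paper treats every integer $\alpha\ge1$ and every even $\beta>2\alpha$, for positive controls that tend to zero at a time $T$. The condition $TV_{[0,t]}(\log u)\le\kappa\log(1/u(t))+O(1)$ guarantees conservation of probability up to time $T$ if and only if $\kappa\le(\beta+2\alpha)/(\beta-2\alpha)$. Above this constant, there are arbitrarily small continuous controls of bounded variation that send an infinite dimensional space of states weakly to zero, and Good Galerkin Approximations fail. For $\alpha=1$, which includes the quartic oscillator, such controls exist in $C^\infty$. They exist in a Denjoy–Carleman class exactly when the class is not quasi-analytic.

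## 1. Introduction

### 1.1 Physical context

A particle in a one dimensional trap with adjustable anharmonicity is described by

$$
\mathrm i\frac{\partial\psi}{\partial t}=\big[(-\Delta+x^2)^\alpha+u(t)x^\beta\big]\psi,\qquad \psi(t)\in L^2(\mathbf R,\mathbf C),\tag{1}
$$

where $\alpha,\beta$ are positive integers. Boussaïd, Caponigro and Chambrion (2013a) used this model to illustrate their energy estimates. They constructed its unitary propagator for controls of bounded variation (BV) when $\beta<2\alpha$, and for small BV controls when $\beta=2\alpha$. For $\beta<2\alpha$ they also bounded the error of Galerkin approximations in terms of $\|u\|_{L^1}+TV(u)$.

The restriction $\beta\le2\alpha$ excludes the quartic oscillator, $\alpha=1$ and $\beta=4$. One might expect the restriction to be technical when $\beta$ is even and $u\ge0$, since the Hamiltonian is then self-adjoint, positive and confining at every instant. However, its domain and its form domain both change when $u$ vanishes. This case lies outside the standard existence theorems, which require one of the following:

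- a constant domain (Kato 1953);
- a constant form domain (Kisyński 1964; Balmaseda, Lonigro and Pérez-Pardo 2023);
- a commutator bound (Boussaïd, Caponigro and Chambrion 2013b, 2020);
- a potential of at most quadratic growth (Fujiwara 1979).

The aim of this paper is to show that the obstruction is real and to find its exact threshold.

### 1.2 Abstract framework and notations

In a separable Hilbert space $\mathcal H$, consider

$$
\mathrm i\,\psi'(t)=H_{u(t)}\psi(t),\qquad H_c=H_0+cW.\tag{2}
$$

**Hypothesis 1.** The triple $(H_0,W,r)$, with $r>1$, satisfies the following.

1. $H_0\ge1$ is self-adjoint and has a Hilbert basis of eigenvectors $(\phi_j)$, with eigenvalues tending to infinity. Their linear span is denoted by $\mathcal F$.
2. $W\ge0$ is self-adjoint and $\mathcal F\subset D(W)$.
3. For every $c>0$, $H_c$ is self-adjoint on $\mathcal D=D(H_0)\cap D(W)$, and $\mathcal F$ is a core for it.
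4. There is $d>0$ such that $\langle\phi,W\phi\rangle\le d\langle\phi,H_0^r\phi\rangle$ for all $\phi\in\mathcal F$.

From now on, $\beta$ is even and $\beta>2\alpha$ in (1). Then (1) satisfies Hypothesis 1 with $r=\beta/(2\alpha)$ and the Hermite functions as basis. Item 4 follows from the three-term recursion of these functions.

For item 3, the symbol of $H_c$ is $\xi^{2\alpha}+cx^\beta$ plus monomials $x^j\xi^k$ with $j/\beta+k/(2\alpha)<1$. Such an operator is globally quasi-elliptic. Its maximal domain is therefore $\{\psi: x^j\partial^k\psi\in L^2\text{ for }j/\beta+k/(2\alpha)\le1\}$, and the Schwartz space $\mathcal S$ is dense in it (Boggiatto, Buzano and Rodino 1996). This domain is $\mathcal D$, and $\mathcal F$ is dense in $\mathcal S$.

Let $u\ge0$ be bounded and measurable. A *solution* of (2) on a compact interval is a weakly continuous curve $\psi$ in $\mathcal H$ such that

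$$
\langle\phi,\psi(t)-\psi(s)\rangle=-\mathrm i\int_s^t\langle H_{u(\tau)}\phi,\psi(\tau)\rangle\,d\tau\qquad(\phi\in\mathcal F).\tag{3}
$$

Solutions exist for every initial time and state, in both time directions. Indeed, the Galerkin approximations in the basis $(\phi_j)$ are bounded and weakly equicontinuous, and their weak limit points satisfy (3).

The control $u$ is *conservative* if every solution has constant norm. In that case solutions are unique and define a unitary propagator $\Upsilon^u_t:\psi(0)\mapsto\psi(t)$. The Galerkin approximations then converge strongly at each time, because they converge weakly and their norms converge.

**Definition.** A *switch-off* is a function $u$ on $[0,T]$ such that $u>0$ on $[0,T)$, $\log u$ is BV on $[0,t]$ for every $t<T$, and $u(t)\to u(T)=0$ as $t\to T$. It belongs to $\mathcal U_\kappa$, for $\kappa\ge1$, if there is a constant $K$ such that

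$$
TV_{[0,t]}(\log u)\le\kappa\log\frac1{u(t)}+K\qquad(0\le t<T).\tag{4}
$$

Monotone switch-offs belong to $\mathcal U_1$, and the classes $\mathcal U_\kappa$ increase with $\kappa$. Let

$$
V(t)=\tfrac12\big(TV_{[0,t]}(\log u)+\log u(t)-\log u(0)\big)
$$

be the positive variation of $\log u$. For $\kappa>1$, condition (4) says that $u\,e^{2V/(\kappa-1)}$ is bounded. The positive variation of $u$ is then at most $C\int_0^\infty e^{-2v/(\kappa-1)}dv$. Hence every element of every $\mathcal U_\kappa$ is BV on $[0,T]$.

For a switch-off $u$, let $\mathcal K(u)$ be the space of initial states of the solutions that satisfy $\psi(T)=0$.

### 1.3 Contribution of this paper

Set

$$
\kappa_*=\frac{r+1}{r-1},\qquad\text{so that}\qquad\kappa_*=\frac{\beta+2\alpha}{\beta-2\alpha}\quad\text{for (1)}.
$$

For the quartic oscillator, $\kappa_*=3$.

**Theorem 1.** Let $T>0$.

(i) Under Hypothesis 1, every control in $\mathcal U_{\kappa_*}$ is conservative.

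(ii) Consider (1) with even $\beta>2\alpha$, and let $\kappa>\kappa_*$. There is a continuous $u\in\mathcal U_\kappa$ such that, for every $c>0$, the space $\mathcal K(cu)$ contains infinite dimensional spaces of even functions and of odd functions.

A unit state in $\mathcal K(u)$ keeps norm one for all $t<T$, yet the population of every level tends to zero as $t\to T$. So no unitary propagator exists on $[0,T]$. After reversing time, one obtains nonzero solutions with zero initial state.

For $\alpha=1$, smoothness of the control does not prevent this. Given a nondecreasing sequence $L=(L_k)_{k\ge1}$ with $L_1\ge1$, let $C^L$ be the class of smooth functions on $[0,T]$ such that $|u^{(k)}|\le C^{k+1}(kL_k)^k$ for some $C$ and all $k\ge1$. The choice $L_k=1$ gives the analytic functions, and $L_k=k^{s-1}$ gives the Gevrey class of order $s$.

**Theorem 2.** Consider (1) with $\alpha=1$ and even $\beta\ge4$.

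(i) If $\sum 1/(kL_k)=\infty$, every nonnegative control in $C^L$ is conservative.

(ii) If $\sum 1/(kL_k)<\infty$, the control of Theorem 1(ii) can be chosen in $C^L$, with all derivatives vanishing at $T$.

Proposition 8 adds that arbitrarily small controls make the ground state itself lose probability.

Several ideas come from earlier work. Coffman and Ullrich (1967) found a positive continuous $q$, of unbounded variation, for which a solution of $y''+q(t)y^3=0$ blows up. Heidel (1970) studied continuation for nonnegative $q$. Classical blow-up is therefore not new. Pumping energy through the oscillations of a smooth coefficient near a flat zero is the mechanism of Colombini and Spagnolo (1982) for weakly hyperbolic equations. Yafaev (1978) showed that specially designed time-dependent potentials can destroy the unitarity of scattering in infinite time.

The difficulty of a varying domain also appears in the construction of the Bogoliubov operator $S(g)$ for the $\varphi^4_2$ field theory (Wreszinski, Manzoni and Bolina 2004; Schlegelmilch 2005). Theorem 2 shows that its analogue with no space variable has no unitary propagator for some nonnegative $g\in C_c^\infty(\mathbf R)$. No claim is made here about the field theory itself.

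To our knowledge, neither the finite time loss of probability for (1) with nonnegative BV controls nor the two thresholds above were known.

### 1.4 Content of the paper

Section 2 constructs the propagators and proves Theorem 1(i), through an estimate that remains valid as the control approaches zero. Section 3 builds the examples from an attracting cycle of the classical dynamics, and completes the proofs of Theorems 1 and 2. Section 4 draws the consequences for Galerkin approximations.

## 2. Construction of the propagators

### 2.1 The propagator before and at the final time

We use the theorem of Kato (1953), recalled as Theorem 5 in the arXiv version of Boussaïd, Caponigro and Chambrion (2020). Under Hypothesis 1 it gives the following. Suppose that $\log u$ is BV on a compact interval. Then through every state in $\mathcal D$, at any initial time, passes a curve that is bounded in $\mathcal D$, is Lipschitz in $\mathcal H$, and satisfies (2) almost everywhere. Such a *regular solution* has constant norm.

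**Proposition 3.** Under Hypothesis 1, a control whose logarithm is BV is conservative.

*Proof.* Let $\psi$ be a solution and $\varphi$ a regular solution. By the closed graph theorem, the graph norms of the $H_c$, $c>0$, are equivalent to $\|H_0\cdot\|+\|W\cdot\|$. Hence (3) extends by density to $\phi\in\mathcal D$. The increment of $\langle\varphi,\psi\rangle$ between $s$ and $t$ equals

$$
\langle\varphi(t)-\varphi(s),\psi(t)\rangle+\langle\varphi(s),\psi(t)-\psi(s)\rangle .
$$

It follows that $\langle\varphi,\psi\rangle$ is Lipschitz with zero derivative almost everywhere. Since $\varphi(t)\in\mathcal D$ is arbitrary, $\|\psi(t)\|\le\|\psi(s)\|$ for all $s,t$. ∎

For two such controls and $\psi_0\in\mathcal D$, Duhamel's formula gives

$$
\|\Upsilon_t^{\tilde u}\psi_0-\Upsilon^u_t\psi_0\|\le\|\tilde u-u\|_{L^1}\sup_{s\le t}\|W\Upsilon^u_s\psi_0\|.\tag{5}
$$

If $u$ is a switch-off, $\Upsilon^u_t$ is thus unitary for $t<T$. The solution starting from $\psi_0$ is unique, and its value at $T$ is the weak limit $\Upsilon_T^u\psi_0$ of $\Upsilon^u_t\psi_0$. In particular $\mathcal K(u)=\ker\Upsilon^u_T$. Write $\pi_{\mathcal K}$ for the orthogonal projection onto this space.

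**Proposition 4.** Under Hypothesis 1, every switch-off satisfies

$$
\|\Upsilon^u_T\psi_0\|^2=\|\psi_0\|^2-\|\pi_{\mathcal K}\psi_0\|^2 .
$$

Consequently, $\Upsilon_t^u\psi_0$ converges strongly as $t\to T$ if and only if $\psi_0\perp\mathcal K(u)$.

*Proof.* This is Cook's argument from scattering theory. By (3), the curve $t\mapsto(\Upsilon^u_t)^*\phi$ is Lipschitz for $\phi\in\mathcal F$. So $(\Upsilon_T^u)^*$ is a strong limit of isometries, and is itself an isometry. Its adjoint is therefore isometric on the orthogonal complement of its kernel. ∎

### 2.2 Estimate on the high energy levels

The energy is only bounded by a multiple of $e^{V(t)}$, which may tend to infinity. The next estimate gives compactness nevertheless.

**Proposition 5.** Assume Hypothesis 1, let $M>0$, and set $\theta=\frac14\min(1,r-1)$. There is $C=C(r,d,M)$ with the following property. Suppose that $\log u$ is BV on $[0,t]$ and that $u\,e^{(r-1)V}\le M$ on $[0,t]$. Then, for every unit vector $\psi_0\in\mathcal D$ and every $\lambda>1$,

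$$
\big\|\mathbf 1_{[\lambda,\infty)}(H_0)\Upsilon^u_t\psi_0\big\|^2\le C\Big(\frac{E_0}{\log\lambda}\Big)^{\theta},\qquad E_0=\langle\psi_0,H_{u(0)}\psi_0\rangle .
$$

*Proof.* The step functions obtained by sampling $u$ at the left endpoints of a partition satisfy the same assumption. By (5), we may therefore assume that $u$ is a right-continuous step function. Write $\psi(s)=\Upsilon^u_s\psi_0$.

We fill in the upward jumps. If $u$ jumps from $c$ to $c'>c$ at time $s$, set

$$
c_v=c\,e^{v-V(s-)},\qquad\psi_v=\psi(s)\qquad\text{for }V(s-)<v\le V(s).
$$

These intervals partition $(0,V(t)]$, and $c_v\le Me^{-(r-1)v}$. Let $Y(v)=e^{-v}\langle\psi_v,H_0\psi_v\rangle$ on $(0,V(t)]$, and $Y=0$ elsewhere.

*Step 1: an integrated energy bound.* The quantity $e^{-V}\langle\psi,H_u\psi\rangle$ is constant between jumps and does not increase at downward jumps. Along an upward jump,

$$
\frac d{dv}\Big(e^{-v}\langle\psi_v,H_{c_v}\psi_v\rangle\Big)=-Y(v).
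$$

Therefore

$$
\int Y(v)\,dv\le E_0.\tag{6}
$$

*Step 2: a resolvent bound.* Let $\varepsilon=e^{-\ell}$ and $R_c=(1+\varepsilon H_c)^{-1}$. For $c>0$,

$$
\partial_cR_c=-\varepsilon R_cWR_c\le0,\qquad\partial_c^2R_c=2\varepsilon^2(WR_c)^*R_c(WR_c)\ge0 .
$$

Since $R_c\le R_0$ for all $c>0$, convexity gives $-c\,\partial_cR_c\le R_0-R_c$. Hypothesis 1.4 gives $H_c\le H_0+cdH_0^r$ as closed forms, and inversion reverses this inequality. Hence $-c\,\partial_cR_c\le\Gamma(H_0)$, where

$$
\Gamma(\mu)=\frac1{1+\varepsilon\mu}-\frac1{1+\varepsilon\mu+\varepsilon cd\mu^r}
\le\min\Big\{1,\ \varepsilon cd\mu^r,\ cd\mu^{r-1},\ \frac1{\varepsilon\mu}\Big\}.
$$

Take $c=c_v$, and put $y=e^{-v}\mu$ and $a=e^{v-\ell}$. Then

$$
\Gamma(\mu)\le C\min\{1,\ ay^r,\ y^{r-1},\ (ay)^{-1}\}.
$$

A minimum is at most any weighted geometric mean. For $a\le1$ we use the mean $(ay^r)^{\theta/r}$. For $a\ge1$ we use $(y^{r-1})^{2\theta/(r-1)}(ay)^{-\theta}$. In both cases $\Gamma(\mu)\le Ck(\ell-v)y^\theta$, where $k(v)=e^{-\theta|v|/r}$. Jensen's inequality for the spectral measure of $H_0$ now gives

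$$
-c_v\langle\psi_v,(\partial_cR)_{c_v}\psi_v\rangle\le Ck(\ell-v)Y(v)^\theta.\tag{7}
$$

*Step 3: averaging over the energy scale.* Let $m_\ell(s)=1-\langle\psi(s),R_{u(s)}\psi(s)\rangle$. This quantity is constant between jumps and does not increase at downward jumps. Also $m_\ell(0)\le e^{-\ell}E_0$. By (7),

$$
m_\ell(t)\le e^{-\ell}E_0+C\,(k*Y^\theta)(\ell).
$$

By Young's inequality and (6), $\|k*Y^\theta\|_{L^{1/\theta}}\le CE_0^\theta$. Since $m_\ell(t)$ is nonincreasing in $\ell$, averaging over $\ell\in[0,\log\lambda]$ and applying Hölder's inequality yields

$$
m_{\log\lambda}(t)\le\frac{E_0}{\log\lambda}+C\Big(\frac{E_0}{\log\lambda}\Big)^\theta .
$$

The first term can be absorbed in the second, because $m_\ell\le1$. Finally, for $\varepsilon=1/\lambda$ one has $1-R_c\ge1-R_0\ge\frac12\mathbf 1_{[\lambda,\infty)}(H_0)$. ∎

*Proof of Theorem 1(i).* Since $2/(\kappa_*-1)=r-1$, a control in $\mathcal U_{\kappa_*}$ satisfies the assumption of Proposition 5 with a single $M$ for all $t<T$. So $\{\Upsilon_t^u\psi_0:t<T\}$ is relatively compact for $\psi_0\in\mathcal D$, and the weak convergence as $t\to T$ is strong. By Proposition 4, $\mathcal D\perp\mathcal K(u)$. Hence $\mathcal K(u)=\{0\}$ and $\Upsilon^u_T$ is isometric. ∎

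## 3. Controls that lose probability

This section concerns (1). Classically, lowering the control while the particle is at the origin costs no energy, and raising it at a turning point gains the most. This strategy produces the constant $\kappa_*$, but its return map has an eigenvalue equal to one. Raising the control slightly after the turning point makes the cycle attracting. A wave packet can then follow it through infinitely many repetitions.

### 3.1 An attracting classical cycle

For $g>0$, let $h_g(y,\eta)=\eta^{2\alpha}+gy^\beta$. Given $\rho,\sigma>1$, set

$$
q=\sigma^{2\alpha}\rho^{-\beta},\qquad\Lambda(y,\eta)=(y/\rho,\ \eta/\sigma),
$$

so that $h_q=\sigma^{2\alpha}h_1\circ\Lambda$.

**Proposition 6.** Let $\rho,\sigma>1$ and $\delta>0$. There exist $0<S_1<S$ and $g_1\in(e^{-\delta}\rho^{-\beta},\rho^{-\beta})$ with the following property. Let $G=1$ on $[0,S_1)$ and $G=g_1$ on $[S_1,S)$, and let $\Phi$ be the Hamiltonian flow of $h_{G(s)}$ from time $0$ to time $S$. Then $F=\Lambda\circ\Phi$ has a fixed point $z_*\ne0$ at which both eigenvalues of $dF$ have modulus less than one.

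*Proof.* On $\mathbf R^2\setminus\{0\}$, define the *$g$-coordinates* $(a,\vartheta)\in\mathbf R\times\mathbf R/\mathbf Z$ as follows. The first is $a=\log h_g$. The second is the fraction of a period of the flow of $h_g$ elapsed since crossing $\{\eta=0,\ y>0\}$.

By homogeneity, the period is proportional to $e^{-\nu a}$, where $\nu=1-\frac1{2\alpha}-\frac1\beta>0$. So the flow over a fixed time, along an orbit making a fraction $m$ of a turn, has differential $\begin{pmatrix}1&0\\ \nu m&1\end{pmatrix}$.

For every $g$, the level sets of $\vartheta$ are the orbits of the dilations $(y,\eta)\mapsto(\mu^{1/\beta}y,\mu^{1/(2\alpha)}\eta)$. The ratio $gy^\beta/h_g$ is thus a smooth function $w(\vartheta)$, and rescaling $y$ shows that $w$ does not depend on $g$. It satisfies $w(0)=1$, $w'(0)=0$ and $w'<0$ on $(0,\frac14)$. Also $w'=0$ where $y=0$. The change from $g$-coordinates to $g'$-coordinates is

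$$
(a,\vartheta)\mapsto\Big(a+\log\big(1+(g'/g-1)w(\vartheta)\big),\ \Xi(\vartheta)\Big),
$$

where $\Xi$ is an orientation preserving diffeomorphism of the circle that depends smoothly on $(g,g')$. The map $\Lambda$ sends the point with $q$-coordinates $(a,\vartheta)$ to the point with $1$-coordinates $(a-2\alpha\log\sigma,\vartheta)$.

Take a small $\vartheta_0>0$ and define $g_1$ by

$$
1+(q/g_1-1)\,w(\vartheta_0)=\sigma^{2\alpha}.
$$

Then $g_1<\rho^{-\beta}$, and $g_1\to\rho^{-\beta}$ as $\vartheta_0\to0$. Let $z_1$ be the point with $g_1$-coordinates $(0,\vartheta_0)$, and let $z_*=\Lambda z_1$. Since $h_q(z_1)=\sigma^{2\alpha}$, we have $h_1(z_*)=1$.

The point $z_0$ given by $y=0$, $\eta=1$ lies on both $\{h_1=1\}$ and $\{h_{g_1}=1\}$. Let $S_1$ be the first positive time at which the flow of $h_1$ takes $z_*$ to $z_0$. Let $S-S_1$ be the first positive time at which the flow of $h_{g_1}$ takes $z_0$ to $z_1$. Then $F(z_*)=z_*$, and in $1$-coordinates

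$$
dF(z_*)=\begin{pmatrix}1&b\\0&k_2\end{pmatrix}\begin{pmatrix}1&0\\ \nu m_2&1\end{pmatrix}\begin{pmatrix}1&0\\0&k_1\end{pmatrix}\begin{pmatrix}1&0\\ \nu m_1&1\end{pmatrix}.
$$

Here $m_1,m_2\in(0,1]$, the numbers $k_1,k_2$ are positive, and $b=\sigma^{-2\alpha}(q/g_1-1)w'(\vartheta_0)<0$. Since $\Phi$ preserves area,

$$
\det dF(z_*)=k_1k_2=\frac1{\rho\sigma},\qquad\operatorname{tr}dF(z_*)=1+\frac1{\rho\sigma}+b\nu(m_2+k_1m_1).
$$

As $\vartheta_0\to0$, $k_1$ stays bounded and $b\to0$. For small $\vartheta_0$ we therefore have $0<\det<1$ and $|\operatorname{tr}|<1+\det$. These inequalities place both eigenvalues in the open unit disc. ∎

### 3.2 From the classical cycle to the wave function

**Proposition 7.** Fix $\rho,\sigma,S,G$ as in Proposition 6. There is $\delta_0>0$ with the following property. Let $u$ be a switch-off, and let $t_n\uparrow T$ and $X_n,P_n>0$ satisfy

$$
\frac{X_{n+1}}{X_n}\to\rho,\qquad\frac{P_{n+1}}{P_n}\to\sigma,\qquad\frac{X_n}{P_n}\to0,\qquad t_{n+1}-t_n=S\tau_n,
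$$

where $\tau_n=X_nP_n^{1-2\alpha}$. Suppose that

$$
g_n(s)=X_n^\beta P_n^{-2\alpha}\,u(t_n+\tau_ns)
$$

satisfies $\|g_n-G\|_{L^1(0,S)}\le\delta_0$ for large $n$. Then $\mathcal K(u)$ contains infinite dimensional spaces of even functions and of odd functions.

*Proof.* *Step 1: rescaling.* Put $\hbar_n=1/(X_nP_n)$ and $\epsilon_n=X_n/P_n$. Note that $\sum\hbar_n<\infty$. In the variables $t=t_n+\tau_ns$ and $x=X_ny$, equation (1) reads

$$
\mathrm i\hbar_n\partial_s\psi=\big[(-\hbar_n^2\partial_y^2+\epsilon_n^2y^2)^\alpha+g_n(s)y^\beta\big]\psi .
$$

The semiclassical Weyl symbol of the operator in brackets is $p_n(s)+\hbar_nr_n$. Here

$$
p_n(s)=(\eta^2+\epsilon_n^2y^2)^\alpha+g_n(s)y^\beta,
$$

and $r_n$ is a polynomial whose degree and coefficients are bounded uniformly in $n$. In the original variable, the quantization of $a\in C_c^\infty(\mathbf R^2)$ is

$$
\mathrm{Op}_n(a)=\frac1{4\pi^2}\int\hat a(\zeta)\exp\Big(\mathrm i\frac{\zeta_1x}{X_n}+\frac{\zeta_2\,\partial_x}{P_n}\Big)d\zeta .
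$$

These operators are uniformly bounded. Since $X_n,P_n\to\infty$, dominated convergence gives

$$
\mathrm{Op}_n(a)\to a(0)\,\mathrm{Id}\quad\text{strongly}.\tag{8}
$$

We use two standard facts (Zworski 2012, Chapter 4). Both hold uniformly for $a$ in a bounded subset of $C_c^\infty(\mathbf R^2)$.

- If $a\ge0$, then $\mathrm{Op}_n(a)\ge-C\hbar_n$. This is the sharp Gårding inequality.
- If $p$ is a polynomial, then $\frac{\mathrm i}{\hbar_n}[\mathrm{Op}_n(p),\mathrm{Op}_n(a)]=\mathrm{Op}_n(\{p,a\})+O(\hbar_n)$ in operator norm, where $\{p,a\}=p_\eta a_y-p_ya_\eta$.

*Step 2: a trapping region.* Choose a norm on $\mathbf R^2$ for which $\|dF(z_*)\|<1$. Let $B$ be a small open ball centred at $z_*$, such that $0\notin B$ and $F(\overline B)\subset B$. Choose $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ near $F(\overline B)$. Then $\chi(z_*)=1$ and $\chi(0)=\chi(-z_*)=0$.

Let $\Phi^n_s$ be the flow of $p_n$, and let $\Lambda_n(y,\eta)=(yX_n/X_{n+1},\ \eta P_n/P_{n+1})$, so that $\Lambda_n\to\Lambda$. Suppose that $\delta_0$ is small and $n$ is large. By Gronwall's lemma, $\Phi^n_s$ is then defined on $\overline B$ for $0\le s\le S$ and is uniformly close to the flow of $h_G$. In particular,

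$$
\chi\circ\Lambda_n\circ\Phi^n_S=1\quad\text{on }\overline B.
$$

The variational equations bound all derivatives of $\Phi_s^n$ on $\overline B$, uniformly in $n$ and $s$, and its Jacobian is one. So the functions $a_n(s)=\chi\circ(\Phi_s^n)^{-1}$, extended by zero, form a bounded subset of $C_c^\infty$. They satisfy

$$
a_n(0)=\chi,\qquad\partial_sa_n+\{p_n,a_n\}=0,\qquad a_n(S)\le\chi\circ\Lambda_n.\tag{9}
$$

*Step 3: the leakage is summable.* Let $Q_n=\mathrm{Op}_n(\chi)$, and observe that $Q_{n+1}=\mathrm{Op}_n(\chi\circ\Lambda_n)$. Let $\psi(t)=\Upsilon^u_t\psi_0$ with $\psi_0\in\mathcal D$. The commutator formula and (9) give, on the $n$-th interval,

$$
\Big|\frac d{ds}\langle\psi,\mathrm{Op}_n(a_n(s))\psi\rangle\Big|\le C\hbar_n\big(1+g_n(s)\big)\|\psi_0\|^2 .
$$

Integrate over $[0,S]$, and apply the Gårding inequality to $\chi\circ\Lambda_n-a_n(S)$. This gives

$$
\langle\psi(t_{n+1}),Q_{n+1}\psi(t_{n+1})\rangle\ge\langle\psi(t_n),Q_n\psi(t_n)\rangle-C\hbar_n\|\psi_0\|^2.\tag{10}
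$$

By density, (10) holds for all $\psi_0\in L^2$.

Suppose that $\psi_0\perp\mathcal K(u)$. Then $\psi(t_n)$ converges strongly by Proposition 4, while $Q_n\to0$ strongly by (8). So the left side of (10) tends to zero. Summing (10), we find $n_0$, independent of $\psi_0$, such that

$$
\langle\psi(t_n),Q_n\psi(t_n)\rangle\le\tfrac14\|\psi_0\|^2\qquad\big(n\ge n_0,\ \psi_0\perp\mathcal K(u)\big).\tag{11}
$$

*Step 4: many states violate (11).* Write $z_*=(y_*,\eta_*)$. Let $U_nf(x)=e^{\mathrm iP_n\eta_*x}f(x-X_ny_*)$ and $\Pi f(x)=f(-x)$. Applying (8) to translates and reflections of $\chi$ gives the strong limits

$$
U_n^*Q_nU_n\to\chi(z_*)=1,\qquad U_n^*\Pi Q_n\Pi U_n\to\chi(-z_*)=0 .
$$

Thus $Q_nU_nf=U_nf+o(1)$ and $Q_n\Pi U_nf=o(1)$. As $Q_n$ is self-adjoint, $\langle\Pi U_nf,U_nf\rangle\to0$. Fix a sign and put $f_n=U_nf\pm\Pi U_nf$. Then

$$
\|f_n\|^2\to2\|f\|^2,\qquad\langle f_n,Q_nf_n\rangle\to\|f\|^2,
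$$

uniformly on the unit sphere of any fixed space of finite dimension $m$.

For large $n$ we obtain an $m$-dimensional space $\mathcal L$, of the chosen parity, on which the quadratic form of $Q_n$ is at least $\frac13\|\cdot\|^2$. By (11), $\pi_{\mathcal K}$ is injective on $(\Upsilon^u_{t_n})^{-1}\mathcal L$. The propagators and $\pi_{\mathcal K}$ commute with $\Pi$, and $m$ is arbitrary. ∎

### 3.3 Controls of bounded variation

Let $\kappa>\kappa_*$ and fix $\rho>1$. If $\sigma\ge\rho$ is close enough to $\rho$ and $\delta$ is small enough, then $q<1$ and

$$
\frac{\log(q/g_1^2)}{\log(1/q)}\le\frac{\beta\log\rho+2\alpha\log\sigma+2\delta}{\beta\log\rho-2\alpha\log\sigma}<\kappa .
$$

Extend $G$ to $\mathbf R$ by $G(s+S)=qG(s)$. In each period, $\log G$ falls by $\log(1/g_1)$ and rises by $\log(q/g_1)$. Its variation per period is thus $\log(q/g_1^2)$. Mollifying $\log G$ does not increase this variation. We obtain a smooth $\tilde G>0$ such that

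$$
\tilde G(s+S)=q\tilde G(s),\qquad\|\tilde G-G\|_{L^1(0,S)}<\delta_0,\qquad TV_{[0,S]}(\log\tilde G)<\kappa\log\frac1q.\tag{12}
$$

*Proof of Theorem 1(ii).* Take $\sigma>\rho$ above. Let $\tau_n=\tau_0(\rho\sigma^{1-2\alpha})^n$, with $\tau_0$ chosen so that $S\sum_{n\ge0}\tau_n=T$. Set $t_n=S\sum_{j<n}\tau_j$ and

$$
u(t_n+\tau_ns)=\tilde G(nS+s)\quad(0\le s\le S),\qquad u(T)=0 .
$$

By (12), $u$ is continuous and belongs to $\mathcal U_\kappa$.

Given $c>0$, choose $X_0,P_0$ such that $X_0P_0^{1-2\alpha}=\tau_0$ and $P_0^{2\alpha}X_0^{-\beta}=c$. This is possible because $\beta(2\alpha-1)\ne2\alpha$. With $X_n=X_0\rho^n$ and $P_n=P_0\sigma^n$, the control $cu$ satisfies the assumptions of Proposition 7, with $g_n=\tilde G$. ∎

### 3.4 Smooth controls

When $\alpha=1$ we may take $\sigma=\rho$. The control then decays geometrically from one cycle to the next, while the lengths of the cycles need only be summable and slowly varying. This is what allows it to be smooth.

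*Proof of Theorem 2(ii).* Take $\sigma=\rho$ in (12), and define $\gamma>0$ by $q=\rho^{2-\beta}=e^{-\gamma S}$. The function $e^{\gamma s}\tilde G(s)$ is positive and $S$-periodic. Approximating it in $C^1$, we may assume that it is a trigonometric polynomial and that (12) still holds.

*Step 1: a change of time.* Write $L(s)=L_{\lfloor s\rfloor}$ for $s\ge1$. By assumption, $\int_0^\infty dy/L(e^y)<\infty$. Define

$$
f(\ell)=c_0\int_0^\infty\frac{dy}{\cosh(\ell-y)\,L(e^y)},
$$

with $c_0$ chosen so that $\int_0^\infty f=T$. This function is holomorphic for $|\operatorname{Im}\ell|<\pi/2$. For real $\ell\ge0$ and complex $|\zeta|\le\frac12$,

$$
|f'(\ell)|\le f(\ell),\qquad|f(\ell+\zeta)-f(\ell)|\le C|\zeta|f(\ell),\qquad\frac1{f(\ell)}\le CL(e^\ell).\tag{13}
$$

The first two bounds are inherited from $1/\cosh$. The third follows for $\ell\ge1$ by restricting the integral to $[\ell-1,\ell]$, and for $\ell\le1$ by positivity.

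Define $\ell(t)$ on $[0,T)$ by $t=\int_0^{\ell(t)}f$, and set

$$
s(t)=e^{\ell(t)},\qquad\Omega(t)=s'(t)=\frac{s(t)}{f(\ell(t))},\qquad u(t)=\Omega(t)^2\,\tilde G(s(t)),\qquad u(T)=0 .
$$

By (13), $|d\log\Omega/ds|\le2/s$. Together with (12), this gives, for some $\kappa'<\kappa$,

$$
\log\frac1{u(t)}=\gamma s+O(1+\log s),\qquad TV_{[0,t]}(\log u)\le\kappa'\gamma s+O(1+\log s).
$$

Hence $u\in\mathcal U_\kappa$.

*Step 2: loss of probability.* For large $n$, define $t_n$ by $s(t_n)=nS$, and let $\tau_n=(t_{n+1}-t_n)/S$. On $[t_n,t_{n+1}]$, $\log\Omega$ varies by $O(1/n)$, so $\tau_n\Omega\to1$ uniformly there. It follows that $\tau_{n+1}/\tau_n\to1$, and that $s(t_n+\tau_n\varsigma)-nS\to\varsigma$ uniformly for $\varsigma\in[0,S]$. Also $\tau_n\to0$.

Given $c>0$, put $X_n=c^{-1/(\beta-2)}\rho^n$ and $P_n=X_n/\tau_n$. For the control $cu$, at $t=t_n+\tau_n\varsigma$,

$$
g_n(\varsigma)=(\tau_n\Omega(t))^2\,\tilde G(s(t)-nS)\to\tilde G(\varsigma)
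$$

uniformly on $[0,S]$. So Proposition 7 applies.

*Step 3: regularity.* Fix a small $\omega>0$. Let $t<T$, $\ell=\ell(t)$ and $s=s(t)$. By (13), on the disc $|\zeta|\le\omega$ the derivative of $\zeta\mapsto\int_\ell^{\ell+\zeta}f$ is within $f(\ell)/2$ of $f(\ell)$. This map is therefore injective, and its image contains the open disc of radius $\omega f(\ell)/2$ about zero.

It follows that $\ell(\cdot)$ extends holomorphically to $|z-t|<\omega f(\ell)/2$, with $|\ell(z)-\ell|\le\omega$. On this disc, $|s(z)-s|\le2\omega s$ and $|\Omega(z)|\le Cs^2$. The function $\tilde G$ is a finite sum of exponentials whose exponents have real part $-\gamma$. So, for $\omega$ small enough and independent of $t$, we have $|u(z)|\le Ce^{-\gamma s/2}$ on the disc. Cauchy's inequalities give

$$
|u^{(k)}(t)|\le C^{k+1}k!\,f(\log s)^{-k}e^{-\gamma s/2}.
$$

By the first and third bounds in (13), $1/f(\log s)\le CL_k\max(1,s/k)$. Moreover $(s/k)^ke^{-\gamma s/4}\le(4/\gamma)^k$. Hence

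$$
|u^{(k)}(t)|\le C^{k+1}(kL_k)^ke^{-\gamma s(t)/4}\qquad(k\ge1).
$$

Thus $u\in C^L$, and all its derivatives vanish at $T$. ∎

*Proof of Theorem 2(i).* When $\sum1/(kL_k)=\infty$, the Denjoy–Carleman theorem states that a function of $C^L$ vanishing to infinite order at a point is identically zero (Hörmander 1983, Theorem 1.3.8).

Positive constant controls are conservative by Proposition 3. For $u=0$, (3) shows that each $|\langle\phi_j,\psi\rangle|$ is constant.

If $u$ is not constant, then $u'$ has finitely many zeros, since otherwise $u-u(t_0)$ would vanish to infinite order at an accumulation point $t_0$. So $[0,T]$ splits into finitely many intervals on which $u$ is strictly monotone. If $u$ is positive on such an interval, Proposition 3 applies. Otherwise $u$ vanishes at exactly one endpoint. After a translation, and possibly the time reversal $\psi(t)\mapsto\overline{\psi(-t)}$, it is a control in $\mathcal U_1$, and Theorem 1(i) applies. ∎

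## 4. Failure of Good Galerkin Approximations

In the terminology of Boussaïd, Caponigro and Chambrion (2013a), a system has Good Galerkin Approximations for a norm $N$ on controls if the following holds. For each initial state and each bound $K$, a Galerkin system of high enough order approximates the trajectories to any prescribed accuracy, uniformly for $t<T$ and $N(u)\le K$. For (1), this property already fails for the ground state and a single small control.

**Proposition 8.** Consider (1) with even $\beta>2\alpha$. Let $\phi$ be a normalized Hermite function and let $T,K>0$. Let $N$ be any norm on $BV([0,T])$ or, if $\alpha=1$, any norm on $C^\infty([0,T])$. Then there is a switch-off $\tilde u$ in that space such that $N(\tilde u)<K$ and

$$
\varepsilon_0:=1-\|\Upsilon_T^{\tilde u}\phi\|^2>0 .
$$

Moreover, every finite dimensional subspace $\mathcal L$ of $L^2(\mathbf R,\mathbf C)$ satisfies

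$$
\sup_{t<T}\operatorname{dist}(\Upsilon^{\tilde u}_t\phi,\mathcal L)^2\ge\varepsilon_0 .
$$

*Proof.* We use two facts about bounded holomorphic functions on a half-plane (Garnett 1981, Chapter II). Their boundary values form a weak-* closed subspace of $L^\infty(\mathbf R)$. A nonzero element of this subspace is nonzero almost everywhere.

By Theorems 1 and 2, there is a switch-off $u$ in the required space with $N(u)<K/2$, and a unit vector $\xi\in\mathcal K(u)$ with the parity of $\phi$. The function $\bar\xi\phi$ is even, integrable and not zero, because $\phi$ has finitely many zeros. Hence

$$
\mu\mapsto\langle\xi,e^{-\mathrm i\mu x^\beta}\phi\rangle
$$

is the Fourier transform of a nonzero finite measure on $[0,\infty)$. It is bounded and holomorphic for $\operatorname{Im}\mu<0$, so it is nonzero at some $\mu>0$. Fix such a $\mu$.

Take $v\in C_c^\infty(0,1)$ with $v\ge0$ and $\int v=\mu$, and let $v_\epsilon(t)=\epsilon^{-1}v(t/\epsilon)$. The curve $t\mapsto\exp(-\mathrm ix^\beta\int_0^tv_\epsilon)\phi$ is bounded in $\mathcal S$, uniformly in $\epsilon$. It solves (1) with the control $u+v_\epsilon$, up to an error that is uniformly bounded in $L^2$. By Duhamel's formula, $\Upsilon_\epsilon^{u+v_\epsilon}\phi\to e^{-\mathrm i\mu x^\beta}\phi$ as $\epsilon\to0$. We can thus fix $\epsilon\in(0,T)$ such that

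$$
J(\lambda)=\langle\Upsilon^u_\epsilon\xi,\ \Upsilon_\epsilon^{u+\lambda v_\epsilon}\phi\rangle\qquad(\lambda\ge0)
$$

satisfies $J(1)\ne0$. By (5), $J$ is continuous.

Let $J_n$ be obtained from $J$ by replacing $\Upsilon_\epsilon^{u+\lambda v_\epsilon}\phi$ with its Galerkin approximation of order $n$. Each $J_n$ extends to an entire function. It is bounded by one for $\operatorname{Im}\lambda\le0$, because $v_\epsilon x^\beta\ge0$ makes the Galerkin system dissipative there. By Proposition 3, $J_n\to J$ pointwise on $[0,\infty)$.

Passing to a weak-* limit along a subsequence, we see that $J$ agrees almost everywhere on $(0,\infty)$ with the boundary value of a bounded holomorphic function. This function is not zero, since $J\ne0$ near $1$. So $J(\lambda)\ne0$ for almost every $\lambda>0$.

Choose such a $\lambda$ with $\lambda N(v_\epsilon)<K/2$, and let $\tilde u=u+\lambda v_\epsilon$. Since $\tilde u=u$ on $[\epsilon,T]$, the unit vector $\tilde\xi=(\Upsilon^{\tilde u}_\epsilon)^{-1}\Upsilon^u_\epsilon\xi$ lies in $\mathcal K(\tilde u)$. It satisfies $\langle\tilde\xi,\phi\rangle=J(\lambda)$. Proposition 4 gives $\varepsilon_0\ge|J(\lambda)|^2>0$.

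Finally, let $\pi$ be the orthogonal projection onto $\mathcal L$. By weak convergence, $\|\pi\Upsilon_t^{\tilde u}\phi\|^2\to\|\pi\Upsilon_T^{\tilde u}\phi\|^2\le1-\varepsilon_0$ as $t\to T$. ∎

For this control, the Galerkin approximations at time $T$ eventually have norm one, and they converge weakly to a vector of smaller norm. They therefore have no convergent subsequence.

## 5. Conclusion

The condition $\beta\le2\alpha$ for well-posedness of (1) with BV controls cannot be relaxed to any larger even exponent, even for small nonnegative controls. Beyond it, a bound on the variation of $\log u$ restores conservation of probability, and the best constant in that bound is $(\beta+2\alpha)/(\beta-2\alpha)$. For $\alpha=1$, membership in a class $C^L$ guarantees conservation exactly when the class is quasi-analytic.

Three questions are not settled here: the size of the loss $\varepsilon_0$ for the ground state, the best possible smoothness of the examples when $\alpha\ge2$, and the optimal rate in Proposition 5.
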